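\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\bx}{\bar{x}}
\newcommand{\hg}{\hat{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{The price of using every sample in\\
strongly convex stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weights proportional to $t$ give stochastic gradient descent (SGD) the
optimal rate on strongly convex functions, but leave only about $3T/4$
effective samples. We determine the cost of recovering the rest. For the
best method with predetermined coefficients, keeping $T/(1+\epsilon)$
effective samples multiplies the minimax risk by $\Theta(\Lambda)$, where
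$\Lambda=1+\ln\min\{\kappa,1/\epsilon\}$ and $\kappa$ is the condition
number. If only the step sizes and averaging weights of SGD may be chosen,
the factor is $\Theta(\epsilon^{-1/2})$. If the step sizes must also be
independent of $T$, it is $\Theta(\Lambda/\epsilon)$.
\end{abstract}

\section{Introduction}
We study the problem
\[ \min_{x\in\R^d} f(x), \]
where $f$ is $\mu$-strongly convex and its gradient $g$ is $L$-Lipschitz in
the Euclidean norm. The minimizer $x_*$ is within distance $D$ of the starting
point $x_0$. An oracle returns $G(x,\xi)$, with $\E_\xi G(x,\xi)=g(x)$ and
$\|G(x,\xi)-g(x)\|\le Q$. We call such a problem, in any dimension,
\emph{admissible}. Throughout, $D,Q>0$ and $\kappa=L/\mu\ge2$.

For large $T$, the minimax risk after $T$ oracle calls is of order
$Q^2/(\mu T)$. Zhu \cite{zhu} proved, on a bounded domain, that SGD with
weights proportional to $t$ attains this rate with high probability. The bound
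there for equal weights has an extra factor $\ln T$. The same paper counts,
informally, $3T/4$ effective samples for the first scheme and $T$ for the
second. Must one give up samples to remove the logarithm, and if so, at what
rate of exchange?

A method is \emph{linear} if it observes $\hg_t=G(x_{t-1},\xi_t)$ and forms
its queries and its output as
\[ x_t=x_0-\sum_{s\le t}h_{t,s}\hg_s,\qquad
   \bx_T=x_0-\sum_{s\le T}h_s\hg_s . \]
The coefficients are deterministic real numbers, and may depend on
$T,\mu,L,D,Q$. This covers the unconstrained forms of both algorithms of
\cite{zhu}, and every prescribed use of momentum, mini-batches, restarts and
averaging. We attach two numbers to a linear method. Its \emph{price} is
\[ P=\frac{\mu T}{Q^2}\,\sup\E\{f(\bx_T)-f(x_*)\}, \]
where the supremum is over admissible problems. For the second number, run the
method on $f(x)=\frac\lambda2(x-x_*)^2$, with gradient errors $\delta_t$. Then
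\begin{equation}\label{eq:omega}
 \bx_T-x_*=\omega_0(\lambda)(x_0-x_*)
   -\frac1\lambda\sum_{t=1}^T\omega_t(\lambda)\delta_t
\end{equation}
for deterministic \emph{sample weights} $\omega_0(\lambda),\dots,
\omega_T(\lambda)$. They sum to one, because adding $a$ to $x_*$ and
$\lambda a$ to every $\delta_t$ changes no observation. The empirical minimizer
gives each sample weight $1/T$. The \emph{waste} of the method is
\[ W=\max_{\mu\le\lambda\le L}\ T\sum_{t=1}^T
     \Bigl(\omega_t(\lambda)-\frac1T\Bigr)^2 . \]
A bounded price forces $\omega_0\to0$ as $T\to\infty$. The effective number of
samples, $1/\sum_{t\ge1}\omega_t^2$, is then asymptotically $T/(1+W)$ at the
worst curvature. Sample weights proportional to $t$ correspond to $W\approx1/3$.

Fix $0<\epsilon\le1$, and let $\Lambda=1+\ln\min\{\kappa,1/\epsilon\}$. We
determine, up to universal constants, the least value of $\limsup_{T}P$ that is
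compatible with $W\le\epsilon$ for all large $T$.
\begin{center}
\begin{tabular}{lll}
\hline
methods & least price & \\
\hline
all linear methods & $\Lambda$ & Theorems \ref{thm:upper} and \ref{thm:lower}\\
weighted SGD & $\epsilon^{-1/2}$ & Theorem \ref{thm:sgd}\\
weighted SGD, step sizes independent of $T$ & $\Lambda/\epsilon$
  & Theorem \ref{thm:free}\\
\hline
\end{tabular}
\end{center}

\subsection*{Notation}
The samples $\xi_t$ are i.i.d., and $\delta_t=\hg_t-g(x_{t-1})$. We write
$[T]=\{1,\dots,T\}$, $a_+=\max\{a,0\}$ and $|Y|_q=(\E\|Y\|^q)^{1/q}$. The signs
$\lesssim$ and $\gtrsim$ hide universal constants only.

\section{Bridged stochastic gradient descent algorithm}
\begin{algorithm}[ht]
\caption{Bridged stochastic gradient descent}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $x_0$, the horizon $T$, and an integer $m$.
\FOR{$t\in[m]$}
\STATE $x_t=x_{t-1}-\hg_t/(\mu(t+\kappa))$;
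\ENDFOR
\STATE $y_m=x_m$, $S_m=0$;
\FOR{$t=m+1,\dots,T$}
\STATE $S_t=S_{t-1}+\hg_t$ and $y_t=y_{t-1}+(x_{t-1}-y_{t-1})/t$;
\STATE $x_t=y_t-\gamma_tS_t$, where
  $\gamma_t=\frac1\mu\bigl(\frac1t+\frac1{T+m-t}\bigr)$;
\ENDFOR
\STATE Output: $\bx_T=\frac1{T-m}\sum_{t=m+1}^Tx_{t-1}$.
\end{algorithmic}
\end{algorithm}

The idea of Algorithm~\ref{alg} is as follows. On a quadratic with additive
noise, if the observed gradients sum to zero, then the plain average of the
queries is the empirical minimizer, whatever the Hessian. With
$\gamma_t=1/(\mu t)$, the second loop would be ordinary SGD, and $S_T$ would be
of order $\sqrt T$. The additional term in $\gamma_t$ pins $S_t$ down near the
horizon, like a Brownian bridge.

\begin{thm}\label{thm:upper}
Let $12\kappa\le m\le T/2$. Algorithm~\ref{alg} has waste $W\lesssim m/T$. On
every admissible problem, $\E\{f(\bx_T)-f(x_*)\}\le\bar K(T)$, and for
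$\theta>0$,
\[ \Pr\{f(\bx_T)-f(x_*)\ge\bar K(T)+\theta\hat K(T)\}\le e^{-\theta}. \]
Here, for a universal constant $C$,
\[ \bar K(T):=\frac{C\kappa LD^2}{mT}
   +\frac{CQ^2}{\mu T}\Bigl(1+\ln\min\Bigl\{\kappa,\frac Tm\Bigr\}\Bigr),
   \qquad \hat K(T):=\frac{CQ^2}{\mu T}. \]
\end{thm}

Taking $m$ to be a small multiple of $\epsilon T$ gives the upper bound in the
first row of the table. Taking $m=\lceil12\kappa\rceil$ makes the waste
$O(\kappa/T)$. The bound then has the same order as that of \cite{zhu} for
weights proportional to $t$, apart from a factor $\ln\kappa$ in the mean.

Waste is defined on quadratics, but the efficiency of the algorithm extends
beyond them.

\begin{prop}\label{prop:eff}
Fix an admissible problem in which $g$ is differentiable at $x_*$, with
derivative $H$, and $G(\cdot,\xi)$ is mean-square continuous at $x_*$. If
$12\kappa\le m=o(T)$, then
\[ \Bigl|\bx_T-x_*+\frac1TH^{-1}\sum_{t=1}^TG(x_*,\xi_t)\Bigr|_2=o(T^{-1/2}). \]
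\end{prop}

\begin{remark}
The update $x_t=y_t-\gamma_tS_t$ is due to Bather \cite{bather}; see
\cite{sw} for its analysis with decreasing gains. Dividing an accumulated
imbalance by the remaining time is familiar from online allocation \cite{liye}.
The expansion in Proposition~\ref{prop:eff} is that of Polyak--Ruppert averaging
\cite{pj}, whose $O(1/T)$ bounds require additional smoothness \cite{bm}.
ROOT-SGD \cite{root,li} and VISOR \cite{jp} have instance-dependent guarantees,
but they evaluate a sample at two points and assume that the noise is Lipschitz
in $x$. Theorem~\ref{thm:upper} needs none of these.
\end{remark}

\section{Lower bound for linear methods}
No linear method avoids the logarithm in Theorem~\ref{thm:upper}. Informally, a
method of small waste must pass the noise of its last samples to the output
almost unchanged. If that noise points toward a kink of $f$, too few steps
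remain to correct it. Each dyadic scale of remaining time adds a constant to
the price.

\begin{thm}\label{thm:lower}
For every $T$, a linear method with $W\le\epsilon$ satisfies
\[ P\ge\frac1{48}\Bigl(\ln\frac1{\epsilon+1/(\kappa-1)}-2\Bigr)
   \qquad\text{and}\qquad P\ge\frac{T}{2\,(T+Q^2/(\mu D)^2)}. \]
\end{thm}

These two bounds complete the first row of the table. They also apply in the
regime $\kappa=\Theta(\sqrt T)$ emphasized in \cite{zhu}. There a bounded price
forces the waste to stay bounded away from zero, and a polynomially small
waste brings back the whole factor $\ln T$.

\begin{remark}
Opening a new coordinate at each step is the device behind the logarithmic
lower bound for the last iterate of nonsmooth SGD \cite{hlpr}. Here the
objective is smooth, and the queries and the output are those of an arbitrary
linear method. Our oracle uses i.i.d.\ samples but is discontinuous in $x$. If
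the samples need only be independent, the same proof works with additive noise,
by taking $d(t)=t$ below. We make no claim about methods whose coefficients
depend on the data.
\end{remark}

\section{A note on what weighting alone can do}
By \emph{weighted SGD} we mean
\[ x_t=x_{t-1}-\gamma_t\hg_t,\qquad \bx_T=\sum_{t=0}^Tw_tx_t, \]
with arbitrary deterministic $0<\gamma_t\le1/L$ and $w_t\ge0$, where
$\sum_tw_t=1$. For small $\epsilon$, this class pays exponentially more than
Algorithm~\ref{alg}. Small waste forces large steps, so every iterate is noisy.
An asymmetric objective turns this noise into a bias that no such average
removes.

\begin{thm}\label{thm:sgd}
Let $0<\epsilon\le1$. Weighted SGD with $W\le\epsilon$ satisfies
\[ P\gtrsim\Bigl(\sqrt\epsilon+\frac{1+Q^2/(\mu D)^2}{T}\Bigr)^{-1}. \]
This holds on one fixed one-dimensional problem with additive noise.
Conversely, for every large $T$ there are step sizes and weights with
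$W\le\epsilon$ and $P\lesssim\epsilon^{-1/2}$.
\end{thm}

Thus weighted SGD cannot have both vanishing waste and an $O(1/T)$ rate, even
for $\kappa=2$. The optimal steps grow again near the horizon. Without
knowledge of the horizon, the price is higher.

\begin{thm}\label{thm:free}
Let $0<\epsilon\le1$. Suppose that the step sizes do not depend on $T$,
although the weights may. If $W\le\epsilon$ for all large $T$, then
$\liminf_TP\gtrsim\Lambda/\epsilon$. Some such scheme has $W\le\epsilon$ and
$P\lesssim\Lambda/\epsilon$ for all large $T$.
\end{thm}

\begin{remark}
Weighting schemes with the optimal worst-case rate appear in
\cite{rss,lsb,zhu}, and a sharp worst-case constant for Lipschitz objectives is
found in \cite{zzx}. Asymptotic variances of weighted averages are computed in
\cite{wzw}. The closest earlier result is \cite[Theorem 2]{li}, which shows that
Polyak--Ruppert averaging can miss the $1/T$ rate when the Hessian is not
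Lipschitz. Theorems \ref{thm:sgd} and \ref{thm:free} cover all step sizes and
weights as above, and give the exact order of the trade-off. The bias of SGD on
a piecewise quadratic was used in \cite{gym} for lower bounds on local SGD.
\end{remark}

\section{Proofs}
We first analyze Algorithm~\ref{alg} through a moment bound and an energy
identity. We then build hard problems from the sample weights of a method.
The standard inequalities that we use are collected in Lemma~\ref{lem:0}.

Replace $x$ by $\mu(x-x_*)/Q$ and $f$ by $\mu(f-f(x_*))/Q^2$. From now on
$\mu=Q=1$, $L=\kappa$, $x_*=0$ and $f(0)=0$, and $D$ stands for the original
$\mu D/Q$.

For Algorithm~\ref{alg} and $m\le t\le T$, let
\[ N=T+m,\qquad k_t=N-t,\qquad p_t=\frac1{\gamma_t}=\frac{tk_t}N,\qquad
   X_t=ty_t . \]
Then $\gamma_t\le2/m\le1/(6\kappa)$. Since
$\sqrt{\gamma_t}\le t^{-1/2}+k_t^{-1/2}$, every set $J$ of indices satisfies
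\begin{equation}\label{eq:root}
 \sum_{t\in J}\sqrt{\gamma_t}\le4\sqrt{|J|}.
\end{equation}
The updates give $X_t=X_{t-1}+x_{t-1}$ and
\begin{equation}\label{eq:S}
 p_tx_t=\frac{k_t}NX_t-S_t .
\end{equation}
Subtract Eq.~\eqref{eq:S} at $t-1$ from Eq.~\eqref{eq:S} at $t$, and use
$p_{t-1}+k_t/N=p_t+(t-1)/N$. For $t>m$ this gives
\begin{equation}\label{eq:rec}
 x_t=x_{t-1}-\gamma_t\Bigl(\nabla f_t(x_{t-1})+\frac{X_{t-1}}N+\delta_t\Bigr),
 \qquad f_t(x):=f(x)-\frac{t-1}{2N}\|x\|^2 .
\end{equation}
The function $f_t$ is $(k_{t-1}/N)$-strongly convex and $\kappa$-smooth, and
$0\le f_t\le f$.

\begin{lem}\label{lem:mom}
Let $q\ge2$ and $B^2=\kappa^2D^2/m+q$. For $m\le t\le T$,
\[ |x_t|_q\lesssim B\sqrt{\gamma_t},\qquad |X_t|_q\lesssim B\sqrt N,\qquad
   |S_T|_q\lesssim B\sqrt m . \]
\end{lem}
\begin{proof}
Let $r_t=|x_t|_q$. In the first loop, Lemma~\ref{lem:0}(a,c) gives
$(t+\kappa)^2r_t^2\le(t-1+\kappa)^2r_{t-1}^2+q$. Hence $mr_m^2\le B^2$.

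Let $R_t=mr_m+\sum_{s=m}^{t-1}r_s$, so that $|X_t|_q\le R_t$. The gradient
step on $f_t$ in Eq.~\eqref{eq:rec} multiplies the norm by at most
$1-\gamma_tk_{t-1}/N\le1-1/t$. Since $t\gamma_t=N/k_t$, Lemma~\ref{lem:0}(a)
gives
\[ (tr_t)^2\le\Bigl((t-1)r_{t-1}+\frac{R_{t-1}}{k_t}\Bigr)^2
   +\frac{qN^2}{k_t^2}. \]
By induction, using $\sqrt{(a+b)^2+c}\le\sqrt{a^2+c}+b$,
\[ tr_t\le\Bigl(mB^2+qN^2\sum_{s=m+1}^tk_s^{-2}\Bigr)^{1/2}
   +R_t\sum_{s=m+1}^tk_s^{-1}. \]
We have $\sum_sk_s^{-2}\le2(1/k_t-1/N)=2t/(Nk_t)$. By Cauchy--Schwarz,
$t^{-1}\sum_sk_s^{-1}\le\sqrt{2/(Nk_t)}\le\sqrt{2\gamma_t/N}$. Also
$m/t^2\le\gamma_t$. Therefore
\[ r_t\le\sqrt{3\gamma_t}\,\bigl(B+R_t/\sqrt N\bigr). \]
The quantity $B+R_t/\sqrt N$ is at most $2B$ at $t=m$. From $t$ to $t+1$ it
grows by a factor of at most $1+\sqrt{3\gamma_t/N}$. By Eq.~\eqref{eq:root}, it
never exceeds $2e^{4\sqrt3}B$. This proves the first two bounds. The third
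follows from Eq.~\eqref{eq:S}, because $p_T\le k_T=m$.
\end{proof}

\begin{lem}\label{lem:energy}
Let $V_t=\frac{p_t}2\|x_t\|^2+\frac1{2N}\|X_t\|^2$. For $m<t\le T$,
\[ \tfrac12f(x_{t-1})\le V_{t-1}-V_t-\langle\delta_t,x_{t-1}\rangle
   +\tfrac32\gamma_t\bigl(1+\|X_{t-1}\|^2/N^2\bigr). \]
\end{lem}
\begin{proof}
Write $x=x_{t-1}$, $X=X_{t-1}$ and $e=x_t-x$. By Eq.~\eqref{eq:rec},
$p_te=-\hg_t+((t-1)x-X)/N$. Also $p_t-p_{t-1}=(N-2t+1)/N$. Hence
\begin{align*}
 V_t-V_{t-1}&=\frac{p_t-p_{t-1}}2\|x\|^2+p_t\langle e,x\rangle
   +\frac{p_t}2\|e\|^2+\frac{\langle X,x\rangle}N+\frac{\|x\|^2}{2N}\\
 &=-\langle\hg_t,x\rangle+\frac12\|x\|^2+\frac{p_t}2\|e\|^2 .
\end{align*}
Strong convexity gives $\langle g(x),x\rangle-\frac12\|x\|^2\ge f(x)$.
Eq.~\eqref{eq:rec} and Lemma~\ref{lem:0}(c) give
\[ \frac{p_t}2\|e\|^2\le\tfrac32\gamma_t
   \bigl(2\kappa f(x)+\|X\|^2/N^2+1\bigr). \]
The claim follows because $3\kappa\gamma_t\le\frac12$.
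\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $a=\lfloor T/(4\kappa)\rfloor\ge T/(8\kappa)$,
$I=\{t:m+a<t\le T-a\}$ and $\Lambda_m=1+\ln\min\{\kappa,T/m\}$. On $I$, both
$t$ and $k_t$ lie in $[m+a,T]$, so $\sum_I\gamma_t\lesssim\Lambda_m$. Sum
Lemma~\ref{lem:energy} over $I$ and use $f(x)\ge\frac12\|x\|^2$:
\[ \frac14\sum_{I}f(x_{t-1})\le V_{m+a}+Z
   +\frac32\sum_I\gamma_t\Bigl(1+\frac{\|X_{t-1}\|^2}{N^2}\Bigr),\qquad
 Z:=-\sum_I\Bigl(\langle\delta_t,x_{t-1}\rangle+\frac{\|x_{t-1}\|^2}8\Bigr). \]
Hoeffding's lemma, applied conditionally at each step, gives
$\E e^{Z/4}\le1$. Thus $|Z_+|_{q/2}\lesssim q$. With Lemma~\ref{lem:mom} and
$\Lambda_m\le N$, we obtain
\[ \Bigl|\sum_If(x_{t-1})\Bigr|_{q/2}\lesssim B^2+\Lambda_m . \]

Write $\bx_T=x'+x''$, where $x'$ collects the terms with $t\in I$. Convexity and
$f(0)=0$ give $f(x')\le\sum_If(x_{t-1})/(T-m)$. The part $x''$ has $2a$ terms, so
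Lemma~\ref{lem:mom} and Eq.~\eqref{eq:root} give
$\kappa|x''|_q^2\lesssim\kappa aB^2/T^2\le B^2/T$. By Lemma~\ref{lem:0}(c),
\[ |f(\bx_T)|_{q/2}\lesssim\frac{\kappa^2D^2/m+q+\Lambda_m}T . \]
The case $q=2$ is the bound in expectation. Markov's inequality with
$q=2\max\{1,\theta\}$ gives the tail bound.

For the waste, take $f(x)=\lambda x^2/2$ and $x_0=0$, and let the $\delta_t$ be
independent random signs. Lemma~\ref{lem:mom} applies with $D=0$. By
Eq.~\eqref{eq:omega} and the definition of $S_T$,
\[ -\sum_{t=1}^T\Bigl(\omega_t(\lambda)-\frac1T\Bigr)\delta_t
  =\frac{S_T}{T-m}+\Bigl(\frac1T\sum_{t=1}^T\delta_t
   -\frac1{T-m}\sum_{t>m}\delta_t\Bigr). \]
The last bracket has variance $m/(T(T-m))$, and $\E S_T^2\lesssim m$. Taking
second moments gives $W\lesssim m/T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eff}]
Write $g(x)=Hx+\rho(x)$. For each $\eta>0$ there is $C_\eta$ such that, for all
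$x$,
\[ \|\rho(x)\|\le\eta\|x\|+C_\eta\|x\|^2,\qquad
   \E\|G(x,\xi)-g(x)-G(0,\xi)\|^2\le\eta+C_\eta\|x\|^2 . \]
With sums over $m<t\le T$,
\[ (T-m)H\bx_T+\sum G(0,\xi_t)
   =S_T-\sum\rho(x_{t-1})-\sum\bigl(\delta_t-G(0,\xi_t)\bigr). \]
The last sum is a martingale. By Lemma~\ref{lem:mom} with $q=4$, the three terms
on the right have $L^2$ norms $O(\sqrt m)$, $O(\eta\sqrt T+C_\eta\ln T)$ and
$O(\sqrt{\eta T+C_\eta\ln T})$. Since $\eta$ is arbitrary, their total is
$o(\sqrt T)$. Finally, the averages of $G(0,\xi_t)$ over $t>m$ and over $[T]$
differ by $O(\sqrt m/T)$ in $L^2$.
\end{proof}

We turn to lower bounds. Fix a linear method with $x_0=0$, and let
$c_t=\hg_t-x_{t-1}$. Substituting $\hg_t=c_t+x_{t-1}$ repeatedly gives
\begin{equation}\label{eq:c}
 x_t=-\sum_{s\le t}a_{t,s}c_s,\qquad \bx_T=-\sum_{t=1}^T\omega_t(1)c_t,
\end{equation}
with coefficients that do not depend on the problem. The coefficients of the
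output are identified by taking $f(x)=x^2/2$. Define the \emph{depth} of step
$t$ by
\[ d(t)=1+\max\{d(s):s<t,\ a_{t-1,s}\ne0\},\qquad\max\emptyset=0 . \]
The next lemma lets an oracle with i.i.d.\ samples read the depth from the
query.

\begin{lem}\label{lem:clock}
Let $f_0$ be $1$-strongly convex and $\kappa$-smooth, with minimum $0$ at $0$.
Let $\zeta_1,\dots,\zeta_T$ be vectors of norm at most $1/\sqrt2$. The function
$f(u,v)=f_0(u)+\frac12\|v\|^2$, $v\in\R^T$, has an admissible oracle for which,
almost surely, the $u$-part of $\delta_t$ is $\sigma_t\zeta_{d(t)}$ for all $t$.
Here the $\sigma_t$ are independent random signs.
\end{lem}
\begin{proof}
Let $\xi=(\sigma,U)$, with $\sigma$ a random sign and $U$ independent and
uniform on $[-1,1]$. At $(u,v)$, let $k=\min\{T,1+\max\{j:v_j\ne0\}\}$, and add
the noise $(\sigma\zeta_k,Ue_k/\sqrt2)$, where $e_k$ is the $k$th basis vector.
This noise has mean zero and norm at most one.

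Suppose that the oracle chose $k=d(s)$ at every step $s<t$. Then the $v$-part of
$c_s$ is $U_se_{d(s)}/\sqrt2$. By Eq.~\eqref{eq:c}, the query $x_{t-1}$ has
$v_j=0$ for $j\ge d(t)$. If $d(t)>1$, its coordinate $v_{d(t)-1}$ is a nontrivial
linear combination of the $U_s$, and is almost surely nonzero. So the oracle
chooses $k=d(t)$.
\end{proof}

Let $\nu=1/(\kappa-1)$, and for $b\ge0$ define the Huber function
$\phi_b(u)=\max_{|c|\le b}(cu-\nu c^2/2)$. It is convex, nonnegative and
$(\kappa-1)$-smooth, and
\begin{equation}\label{eq:huber}
 \phi_b(0)=\phi_b'(0)=0,\qquad|\phi_b'|\le b,\qquad
 \phi_b(u)\ge b|u|-\nu b^2/2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\omega_t=\omega_t(1)$. For $k\in[T]$, let
\[ Y_k=\sum_{t:\,d(t)=k}\omega_t^2,\qquad
   \Omega_k=\sum_{t:\,d(t)>k}|\omega_t|,\qquad
   b_k=\frac{\sqrt{Y_k}}{2(2\Omega_k+\nu)} . \]
Apply Lemma~\ref{lem:clock} to
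$f_0(u)=\frac12\|u\|^2+\sum_k\phi_{b_k}(u_k)$ and $\zeta_k=e_k/\sqrt2$. By
induction on $t$, the query $x_{t-1}$ has $u_k=0$ for $k\ge d(t)$, and the
$u_k$-coordinate of $c_t$ is
\[ 0\ \text{ if }d(t)<k,\qquad \sigma_t/\sqrt2\ \text{ if }d(t)=k,\qquad
   \text{in }[-b_k,b_k]\ \text{ if }d(t)>k . \]
Let $\bar u_k$ be the corresponding coordinate of the output. Eq.~\eqref{eq:c} and
Lemma~\ref{lem:0}(b) give $\E|\bar u_k|\ge\frac12\sqrt{Y_k}-b_k\Omega_k$. By
Eq.~\eqref{eq:huber},
\[ \E f(\bx_T)\ge\sum_k\frac{Y_k}{8(2\Omega_k+\nu)}
   =\sum_{t=1}^T\frac{\omega_t^2}{8(2\Omega_{d(t)}+\nu)} . \]

List the steps in order of decreasing depth, breaking ties arbitrarily, and give
them the values $\tau_t=0,\frac1T,\dots,\frac{T-1}T$. At most $\tau_tT$ steps are
deeper than step $t$. By Cauchy--Schwarz,
$\Omega_{d(t)}\le\tau_t+\sqrt{\epsilon\tau_t}$. Hence
$2\Omega_{d(t)}+\nu\le3(\tau_t+\eta)$, where $\eta=\epsilon+\nu$. Using
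$\omega_t^2\ge\frac1{2T^2}-(\omega_t-\frac1T)^2$, we get
\[ P\ge\frac1{24}\Bigl(\frac1{2T}\sum_{j=0}^{T-1}\frac1{j/T+\eta}
    -\frac\epsilon\eta\Bigr)
   \ge\frac1{24}\Bigl(\frac12\ln\frac1\eta-1\Bigr). \]

For the second bound, take $f(x)=x^2/2$, $x_0=D$ and random signs as noise. Then
$2\E f(\bx_T)=\omega_0^2D^2+\sum_{t\ge1}\omega_t^2$. The sample weights sum to
one, so this is at least $1/(D^{-2}+T)$.
\end{proof}

For weighted SGD, let
$M_s(\lambda)=\sum_{t\ge s}w_t\prod_{r=s+1}^t(1-\lambda\gamma_r)$. Then
\begin{equation}\label{eq:M}
 \omega_s(\lambda)=\lambda\gamma_sM_s(\lambda),\qquad
 M_{s-1}(\lambda)=w_{s-1}+M_s(\lambda)-\omega_s(\lambda),\qquad
 M_T(\lambda)=w_T .
\end{equation}
Let $\pi_{t,s}=2\gamma_s\prod_{r=s+1}^t(1-2\gamma_r)\ge0$. This is the weight of
sample $s$ in the single iterate $x_t$ at curvature $2$. We show that small
waste concentrates these weights on recent samples.

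\begin{lem}\label{lem:window}
Let $0<\epsilon\le1$ and $n\le t$. The inequality
\begin{equation}\label{eq:window}
 \sum_{s=t-n+1}^t\pi_{t,s}\ge\frac12
\end{equation}
holds in each of the following cases:
\begin{enumerate}
\item[(i)] $W\le\epsilon$ at some horizon $T\ge t$, and
  $n\ge36\sqrt\epsilon\,T$;
\item[(ii)] $W\le\epsilon$ at the horizon $T=t$, and $n\ge36\epsilon t$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $J=\{t-n+1,\dots,t\}$. Put $\ell=T$ in case (i) and $\ell=n$ in case (ii), so
that $T-s\le\ell$ on $J$. By Eq.~\eqref{eq:M} and Cauchy--Schwarz, for $s\in J$,
\[ 2\omega_s(1)-\omega_s(2)=2\gamma_s\bigl(M_s(1)-M_s(2)\bigr)
   =2\gamma_s\sum_{r>s}\bigl(\omega_r(2)-\omega_r(1)\bigr)
   \le4\gamma_s\sqrt{\epsilon\ell/T}. \]
The sum of the left side over $J$ is at least
$n/T-3\sqrt{\epsilon n/T}\ge n/(2T)$, since $n\ge36\epsilon T$. Thus
$\sum_J2\gamma_s\ge n/(4\sqrt{\epsilon\ell T})\ge1$ in both cases. The left side of
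Eq.~\eqref{eq:window} equals $1-\prod_J(1-2\gamma_s)\ge1-1/e$.
\end{proof}

\begin{lem}\label{lem:bias}
If Eq.~\eqref{eq:window} holds whenever $n\le t\le T$, then
$P\ge T/\bigl(256(4n+D^{-2})\bigr)$.
\end{lem}
\begin{proof}
Take $f(x)=x^2-\frac12x_+^2$, $x_0=D$ and random signs as noise. Let $z_t$ be
the run on the function $x^2$ with the same start and noise:
\[ x_t=(1-2\gamma_t)x_{t-1}+\gamma_t(x_{t-1})_+-\gamma_t\delta_t,\qquad
   z_t=(1-2\gamma_t)z_{t-1}-\gamma_t\delta_t . \]
Since $2\gamma_t\le1$, we have $x_t\ge z_t$. Put
$\pi_{t,0}=1-\sum_{s\in[t]}\pi_{t,s}\ge0$. Then
$z_t=\pi_{t,0}D-\frac12\sum_{s\in[t]}\pi_{t,s}\delta_s$. The weight $\pi_{t,0}$
and the last $\min\{n,t\}$ weights sum to at least $\frac12$. By Cauchy--Schwarz,
\[ \E z_t^2\ge v:=\frac1{4(4n+D^{-2})}\qquad(0\le t\le T). \]
As $\E z_t\ge0$, Lemma~\ref{lem:0}(b) gives
$\E(z_t)_+\ge\frac12\E|z_t|\ge\sqrt{v/8}$. Hence
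$\E x_t\ge(1-2\gamma_t)\E x_{t-1}+\gamma_t\sqrt{v/8}$, and by induction
$\E x_t\ge\sqrt{v/32}$ for all $t$. The weights $w_t$ are nonnegative, so
$\E f(\bx_T)\ge\frac12(\E\bx_T)^2\ge v/64$.
\end{proof}

Both upper bounds for weighted SGD use the next lemma.

\begin{lem}\label{lem:sgd}
Let $p_0,\dots,p_T\ge2\kappa$, with $\Delta_t:=p_t-p_{t-1}\le\frac12$. Run SGD
with $\gamma_t=1/p_t$, and give equal weights to $x_m,\dots,x_{T-1}$, where
$m\le T/2$. Let $A_t=\E\|x_t\|^2$. Then
\begin{align}
 W&\lesssim\frac1T\Bigl(m+p_T+\sum_t\Delta_t^2\Bigr),\label{eq:W}\\
 \E f(x_{t-1})&\le(p_t-1)A_{t-1}-p_tA_t+1/p_t.\label{eq:step}
\end{align}
\end{lem}
\begin{proof}
Fix $\lambda\in[1,\kappa]$. Let $E_s=(T-m)\lambda M_s(\lambda)/p_s-1$, so that
$E_T=-1$. By Eq.~\eqref{eq:M},
\[ p_{s-1}E_{s-1}=(p_s-\lambda)E_s+F_s,\qquad
   F_s:=\Delta_s-\lambda\mathbf 1\{s\le m\}. \]
We have $p_{s-1}^2/p_s\ge p_{s-1}-\Delta_s\ge p_{s-1}-\lambda/2$. Convexity of
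the square therefore gives
\[ (p_{s-1}-\lambda/2)E_{s-1}^2\le\frac{p_{s-1}^2}{p_s}E_{s-1}^2
   \le(p_s-\lambda)E_s^2+\frac{F_s^2}\lambda . \]
Summing over $s\in[T]$ yields
$\frac\lambda2\sum_sE_s^2\le p_T+\sum_sF_s^2/\lambda$. Hence
$\sum_sE_s^2\le2p_T+4\sum_s\Delta_s^2+4m$. Eq.~\eqref{eq:W} follows from
$\omega_s(\lambda)-1/T=(E_s+m/T)/(T-m)$.

For Eq.~\eqref{eq:step}, expand $\|x_t\|^2$, and use
$\langle g(x),x\rangle\ge f(x)+\frac12\|x\|^2$, $\|g(x)\|^2\le2\kappa f(x)$ and
$2\kappa\gamma_t\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
The lower bound follows from Lemmas \ref{lem:window}(i) and \ref{lem:bias}, with
$n=\lceil36\sqrt\epsilon\,T\rceil$.

For the upper bound, it suffices to obtain $W\lesssim\epsilon$ for
$\epsilon\le1/64$, since $\epsilon$ can then be divided by a constant. In
Lemma~\ref{lem:sgd}, take $m=\lceil\epsilon T\rceil$ and
\[ p_t=2\kappa+\min\bigl\{t/2,\ \sqrt\epsilon\,T^{1/3}s(t)^{2/3}\bigr\},\qquad
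   s(t)=\min\{t,\,T+m-t\}. \]
As a function of real $t$, this has derivative at most $\frac12$, and at most
$\sqrt\epsilon\,(T/s(t))^{1/3}$ in absolute value. Thus
$\sum_t\Delta_t^2\lesssim\epsilon T$. For large $T$ we also have
$p_T\lesssim\epsilon T$, so $W\lesssim\epsilon$.

Since $p_t(p_t-1)\le p_{t-1}^2$, Eq.~\eqref{eq:step} gives
$p_m^2A_m\le4\kappa^2D^2+m$. Summing Eq.~\eqref{eq:step} over $t>m$ and using
convexity,
\[ \frac P2\le\frac{4\kappa^2D^2+m}{p_m}+\sum_{t>m}\frac1{p_t}. \]
For $t\ge m$ we have $p_t\ge\sqrt\epsilon\,T^{1/3}s(t)^{2/3}$, because
$\epsilon\le1/64$. So the right side is $\lesssim\epsilon^{-1/2}$ for large $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
\emph{Upper bound.} Again let $\epsilon\le1/64$ and $m=\lceil\epsilon T\rceil$, and
now take $p_t=2\kappa+\epsilon t$. Eq.~\eqref{eq:W} gives $W\lesssim\epsilon$ for
large $T$. Eq.~\eqref{eq:step} gives
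\[ p_tA_t-2\le\Bigl(1-\frac1{2p_{t-1}}\Bigr)(p_{t-1}A_{t-1}-2). \]
Hence $A_t\le3/p_t$ for large $t$, uniformly over admissible problems. Let
$a=\max\{m,\lceil T/\kappa\rceil\}$, and write $\bx_T=x'+x''$, where $x'$ collects
the iterates with $t\ge a$. Summing Eq.~\eqref{eq:step} gives
$T\,\E f(x')\lesssim3+\sum_{t>a}1/p_t\lesssim\Lambda/\epsilon$. Either $x''=0$, or
$a=\lceil T/\kappa\rceil$ and
$T\kappa|x''|_2^2\lesssim\kappa a/(\epsilon T)\lesssim1/\epsilon$.
Lemma~\ref{lem:0}(c) now gives $P\lesssim\Lambda/\epsilon$.

\emph{Lower bound.} Let $T$ be large. Lemmas \ref{lem:window}(ii) and
\ref{lem:bias}, with $n=\lceil36\epsilon T\rceil$, give $P\gtrsim1/\epsilon$. Call
$\tau\in\{1,\frac14,\frac1{16},\dots\}$ a \emph{scale} if
$\tau\ge\max\{100\sqrt\epsilon,2/\kappa\}$. One plus the number of scales is
$\gtrsim\Lambda$. So it suffices to construct a problem in which each scale
contributes $\gtrsim1/(\epsilon T)$ to the risk.

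Give each scale its own coordinate, started at $0$, with the objective
\[ x^2-\tfrac12x_+^2+\phi_b(x_+),\qquad b=\frac1{176\sqrt n},\qquad
   n=\lceil36\epsilon\tau T\rceil . \]
This function is $1$-strongly convex and $\kappa$-smooth. The coordinate receives
noise $\pm1/\sqrt2$ during the block $\tau T/4<t\le\tau T$, and no noise at other
times. Lemma~\ref{lem:clock} provides such an oracle, because the blocks are
disjoint and $a_{t,t}=\gamma_t\ne0$ implies $d(t)=t$.

Fix one scale and work in its coordinate. The derivative of the objective is
$2x-h(x)$, where $h(x)=x_+-\phi_b'(x_+)\ge x_+-b$. Write
$\omega_t=\omega_t(2)\ge0$ and $M_t=M_t(2)$. Treating $-h(x_{t-1})$ as part of the
gradient error in Eq.~\eqref{eq:omega}, we get
\begin{equation}\label{eq:h}
 2\,\E\bx_T=\sum_{t=1}^T\omega_t\,\E h(x_{t-1}).
\end{equation}
The terms before the block vanish. To bound the others, note that every set $J$
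of steps satisfies
\begin{equation}\label{eq:mass}
 \Bigl|\sum_{t\in J}\omega_t-\frac{|J|}T\Bigr|\le\sqrt\epsilon\le\frac\tau{100}.
\end{equation}

Inside the block, compare $x_t$ with the run $z_t$ on $x^2$ that has the same
noise. Since $h\ge-b$, we have $x_t\ge z_t-b/2$, and so
$\E h(x_t)\ge\E(z_t)_+-\frac32b$. For $\tau T/4+n\le t\le\tau T$,
Lemma~\ref{lem:window}(ii) gives $\E z_t^2\ge1/(32n)$. Lemma~\ref{lem:0}(b) then
gives $\E(z_t)_+\ge1/(16\sqrt n)=11b$. By Eq.~\eqref{eq:mass}, the steps of the block
that query these iterates have total weight at least $\tau/2$, and the whole block
has weight at most $\tau$. The block therefore contributes at least
$\frac{11}2\tau b-\frac32\tau b=4\tau b$ to Eq.~\eqref{eq:h}.

After the block, we first bound $M_t$. Since all $w_r\ge0$, we have
$\omega_s\ge\pi_{t,s}M_t$ for $s\le t$. Sum this over the $\lceil36\epsilon t\rceil$
steps ending at $t$. Lemma~\ref{lem:window}(ii) and Eq.~\eqref{eq:mass} give
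$M_t\le2(36\epsilon+1/T+\sqrt\epsilon)\le\tau$. The path is now noiseless, so it moves
monotonically toward $0$ without crossing it. We have $h(x)<0$ only for $0<x<b$,
and there $-h(x)\le2x-h(x)$. At a step with $0<x_{t-1}<b$, therefore,
\[ -\omega_th(x_{t-1})\le2M_t(x_{t-1}-x_t). \]
These decrements sum to at most $b$. So the steps after the block contribute at
least $-2\tau b$.

It follows that $\E\bx_T\ge\tau b$. By Eq.~\eqref{eq:huber} and
$\nu\le2/\kappa\le\tau$, the risk in this coordinate is at least
$\tau b^2-\nu b^2/2\ge\tau b^2/2\gtrsim1/(\epsilon T)$.
\end{proof}

\appendix
\section*{Supporting lemma}
\begin{lem}\label{lem:0}
\begin{enumerate}
\item[(a)] If $q\ge2$ and the random vectors $Y,Y'$ satisfy $\E\{Y'\mid Y\}=0$,
then $|Y+Y'|_q^2\le|Y|_q^2+(q-1)|Y'|_q^2$.
\item[(b)] If $Y=a_0+\sum_ia_i\sigma_i$, with real constants $a_i$ and independent
random signs $\sigma_i$, then $\E|Y|\ge(\E Y^2/2)^{1/2}$.
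\item[(c)] Let $\psi$ be $\alpha$-strongly convex and $\kappa$-smooth, with minimum
$0$ at $0$. For $0\le\gamma\le1/\kappa$,
\[ \|x-\gamma\nabla\psi(x)\|\le(1-\gamma\alpha)\|x\|,\qquad
   \|\nabla\psi(x)\|^2\le2\kappa\psi(x),\qquad
   \psi(x+x')\le2\psi(x)+\kappa\|x'\|^2 . \]
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is the Ricard--Xu inequality \cite{rx}, in the form for random matrices
given in \cite{hntw}, applied to matrices with one column. Part (b) is
Khintchine's inequality with Szarek's constant \cite{szarek}, since attaching an
independent sign to $a_0$ does not change the law of $|Y|$. The first two
inequalities of (c) are standard. The third follows from the second and
$\psi(x+x')\le\psi(x)+\langle\nabla\psi(x),x'\rangle+\frac\kappa2\|x'\|^2$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{bm} F.~Bach and E.~Moulines. Non-asymptotic analysis of stochastic
approximation algorithms for machine learning. \emph{NIPS}, 2011.
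\bibitem{bather} J.~A. Bather. Stochastic approximation: a generalisation of the
Robbins--Monro procedure. \emph{Proc.\ Fourth Prague Symposium on Asymptotic
Statistics}, 1989.
\bibitem{gym} M.~Glasgow, H.~Yuan and T.~Ma. Sharp bounds for federated averaging
(local SGD) and continuous perspective. \emph{AISTATS}, 2022.
\bibitem{hlpr} N.~Harvey, C.~Liaw, Y.~Plan and S.~Randhawa. Tight analyses for
non-smooth stochastic gradient descent. \emph{COLT}, 2019.
\bibitem{hntw} D.~Huang, J.~Niles-Weed, J.~Tropp and R.~Ward. Matrix concentration
for products. \emph{Found.\ Comput.\ Math.} 22, 2022.
\bibitem{jp} L.~Jiang and A.~Pananjady. Instance-optimal stochastic convex
optimization: can we improve upon sample-average and robust stochastic
approximation? arXiv:2603.25657, 2026.
\bibitem{lsb} S.~Lacoste-Julien, M.~Schmidt and F.~Bach. A simpler approach to
obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient
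method. arXiv:1212.2002, 2012.
\bibitem{li} C.~J. Li. Enhancing stochastic optimization for statistical
efficiency using ROOT-SGD with diminishing stepsize. arXiv:2407.10955, 2024.
\bibitem{root} C.~J. Li, W.~Mou, M.~Wainwright and M.~Jordan. ROOT-SGD: sharp
nonasymptotics and near-optimal asymptotics in a single algorithm.
arXiv:2008.12690, 2020.
\bibitem{liye} X.~Li and Y.~Ye. Online linear programming: dual convergence, new
algorithms, and regret bounds. \emph{Oper.\ Res.} 70, 2022.
\bibitem{pj} B.~Polyak and A.~Juditsky. Acceleration of stochastic approximation by
averaging. \emph{SIAM J.\ Control Optim.} 30, 1992.
\bibitem{rss} A.~Rakhlin, O.~Shamir and K.~Sridharan. Making gradient descent optimal
for strongly convex stochastic optimization. \emph{ICML}, 2012.
\bibitem{rx} \'E.~Ricard and Q.~Xu. A noncommutative martingale convexity
inequality. \emph{Ann.\ Probab.} 44, 2016.
\bibitem{sw} R.~Schwabe and H.~Walk. On a stochastic approximation procedure based on
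averaging. \emph{Metrika} 44, 1996.
\bibitem{szarek} S.~Szarek. On the best constants in the Khinchin inequality.
\emph{Studia Math.} 58, 1976.
\bibitem{wzw} Z.~Wei, W.~Zhu and W.~B. Wu. Weighted averaged stochastic gradient
descent: asymptotic normality and optimality. arXiv:2307.06915, 2023.
\bibitem{zhu} S.~Zhu. Stochastic gradient descent algorithms for strongly convex
functions at $O(1/T)$ convergence rates. arXiv:1305.2218, 2013.
\bibitem{zzx} Z.~Zhu, Y.~Zhang and Y.~Xia. Minimax strong duality and sharp
convex-hull limits for the projected subgradient method. arXiv:2611.36204, 2026.
\end{thebibliography}
\end{document}
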